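\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iA}{\boldsymbol{A}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Principal minors, diagonal scaling and linear complementarity
problems with a stability margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, up to diagonal similarity, the principal minors of a matrix
control all its minors. If every principal minor of order $k$ of a real
$n\times n$ matrix $M$ is at most $t^k$ in absolute value, then the infimum of
$\det(I+NN^T)$ over the matrices $N$ diagonally similar to $M$ is at most
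$(1+t)^{2n}$. This is sharp up to a factor of~$4$. If all realizations of an
interval matrix satisfy the assumption, then the bound $\exp(2tn)$ holds with a
scaling common to all of them.
We apply this to the linear complementarity problem with a $P$-matrix $A$. Let
$\mu<1$ be the sign-real spectral radius of the Cayley transform of $A$, which
measures the stability of the $P$-property, and let $R=(1+\mu)/(1-\mu)$. The
optimized handicap of $A$ is at most $R^{2n}$, and there are matrices for which
it is of order at least $\mu^2R^{n-2}$ for large odd $n$. Consequently, interior
point methods solve the problem in polynomial time if $\mu=O(\log n/n)$, and in
time $2^{o(n)}$ times a polynomial if $\mu=o(1)$.
\end{abstract}

\section{Introduction}

\paragraph{Linear complementarity problem.}
Given $A\in\R^{n\times n}$ and $q\in\R^n$, the linear complementarity problem
(LCP) asks for vectors $w,z$ such that
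\[
w=Az+q,\quad w,z\geq0,\quad w^Tz=0.
\]
It has exactly one solution for each $q$ if and only if $A$ is a $P$-matrix,
that is, its principal minors are positive \cite{CPS}. No polynomial algorithm
is known for this class.

The running time of interior point methods depends on the \emph{handicap}
$\kappa(A)$ \cite{KMNY}, which is the least $\kappa\geq0$ satisfying
\[
\sum_{i}\big({-}z_i(Az)_i\big)^+\leq(1+4\kappa)\sum_{i}\big(z_i(Az)_i\big)^+
\quad\mbox{for all }z\in\R^n.
\]
For a positive diagonal matrix $D$, write $A_D:=D^{-1}AD$. The LCP with data
$A_D$ and $D^{-1}q$ is equivalent to the original one. This leads to the
\emph{optimized handicap} $\kappa^*(A):=\inf_D\kappa(A_D)$ of E.-Nagy and
V\'egh \cite{NV}. (They use row scalings, which gives the same value because
$\kappa(A_D)=\kappa(D^{-2}A)$.) They solve the LCP in time linear in
$1+\kappa^*(A)$ and polynomial in the input size. They also note that they know
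no upper bound on $\kappa^*(A)$ better than the one exponential in the input
size.

\paragraph{Interval uncertainty.}
An interval matrix with midpoint $A^c$ and radius $A^\Delta\geq0$ is the set
\[
\iA=[A^c\pm A^\Delta]:=\{A;\ |A-A^c|\leq A^\Delta\}.
\]
A property holds \emph{strongly} for $\iA$ if every $A\in\iA$ has it.
Hlad\'{\i}k \cite{Hla} characterized the strong versions of several matrix
classes of the LCP theory. His examples show how far the data can be perturbed
before these properties are lost.

The $P$-property is itself a strong property of this kind \cite{Rohn,Rump03}.
Suppose that $A+I_n$ is nonsingular, and consider the Cayley transform
\begin{equation}\label{cayley}
M:=(A-I_n)(A+I_n)^{-1}.
\end{equation}
Then $A$ is a $P$-matrix if and only if $I_n+D_\theta M$ is nonsingular for
every $\theta\in[-1,1]^n$, where $D_\theta$ is the diagonal matrix with
diagonal~$\theta$. For a nonsingular $M$, this says that $[M^{-1}\pm I_n]$ is
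strongly nonsingular. Let $\mu(A)$ be the least $\mu\geq0$ such that
$I_n+D_\theta M$ is nonsingular whenever $\mu\|\theta\|_\infty<1$. This is
Rump's sign-real spectral radius of $M$ \cite{Rump97}. Thus $A$ is a $P$-matrix
exactly when $\mu(A)<1$, and the intervals can then be inflated by any factor
below $1/\mu(A)$. We call $1/\mu(A)$ the \emph{stability margin}.

\paragraph{Problem statement.}
The paper \cite{Hla} asks how to recognize that a property of the LCP is stable.
We ask what stability implies for solving the problem. Does the margin bound the
optimized handicap, and at what rate?

The obstacle is that $\mu(A)$ is determined by the principal minors of $A$,
whereas the handicap depends on the other minors, too. So we need one diagonal
similarity that controls exponentially many nonprincipal minors at once.

\paragraph{Results.}
The sum of the squares of all minors of $M$, the empty one included, is
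\[
\Phi(M):=\det(I_n+MM^T)=\det(I_n+M^TM).
\]
Our main result, Theorem~\ref{thmReal}, gives in particular the implication
\begin{equation}\label{main}
|\det M_{J,J}|\leq t^{|J|}\ \mbox{ for all }J
\quad\Longrightarrow\quad
\inf_D\Phi(M_D)\leq(1+t)^{2n}.
\end{equation}
For each $n$ and $t$, the bound is attained up to a factor of~$4$.
Theorem~\ref{thmInt} is an interval version with a common scaling. For each $k$,
it yields a scaling under which the $k$th singular value is $O(tn/k)$.

Now let $A$ be a $P$-matrix, $\mu=\mu(A)$ and $R=(1+\mu)/(1-\mu)$.
Theorem~\ref{thmHandicap} states that
\[
1+4\kappa^*(A)\leq 2R^{2n}.
\]
The exponent cannot be lowered by more than a factor of two
(Example~\ref{exHandicap}). Combined with known interior point methods, this
solves a rational LCP of size $L$ by $\mathrm{poly}(L)\,R^n$ linear systems and
linear programs (Theorem~\ref{thmAlg}). The algorithm need not know~$\mu$. For a
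fixed $\mu>0$ the bound is still exponential, so we do not settle the complexity
of the general $P$-matrix LCP.

\paragraph{Related work.}
The closest earlier result is the cycle theorem of Rump \cite{Rump97}. It
provides a scaling under which the entries of $M$ are at most $(3+2\sqrt2)\mu$
in absolute value. Ma, V\'egh and Vladu \cite{MVV} recently used such scalings
to analyse Newton steps. The entrywise bound makes $M$ a contraction if
$\mu<1/((3+2\sqrt2)n)$. For the $k$th singular value it gives only
$O(\mu n/\sqrt{k})$, and Hadamard matrices show that entrywise bounds cannot
imply the rate $\mu n/k$. For arbitrary $P$-matrices, the methods of Szab\'o and
Welzl \cite{SW} inspect $O(1.61^n)$ bases deterministically, or $O(1.44^n)$ in
expectation. Our base $R$ is smaller than both for $\mu\leq0.17$.

The proof of \eqref{main} uses the capacity method of Gurvits \cite{Gur}, in the
form developed by Anari and Oveis Gharan \cite{AO}; see also Straszak and
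Vishnoi \cite{SV}. The multiaffine case of Lemma~\ref{lmmTwo}, and the
elimination of variables in pairs, are due to \cite{AO}. We include the proofs
because interval matrices require a variant that is not multiaffine.

\paragraph{Notation.}
The submatrix of $M$ with rows $I$ and columns $J$ is $M_{I,J}$, and the empty
determinant equals~$1$. The singular values are
$\sigma_1\geq\dots\geq\sigma_n$, and $\|\cdot\|$ is the Euclidean or the
spectral norm. The letter $D$ without a subscript always denotes a positive
diagonal matrix. We write $a^+=\max(a,0)$ and $t^J=\prod_{j\in J}t_j$, and we
use the convention $0^0=1$.

\section{Matrices with bounded principal minors}

We first prove an inequality for determinantal polynomials. Then we apply it to
real matrices and to interval matrices.

\subsection{Stable polynomials}

A real polynomial is \emph{stable} if it is identically zero, or if it does not
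vanish when all its variables have positive imaginary parts. We use the
following standard facts; see \cite{Wag}. The polynomial $\det(\sum_iz_iB_i)$ is
stable if the matrices $B_i$ are symmetric positive semidefinite. Stability is
preserved by fixing a variable at a real value, and by differentiating in a
nonnegative direction. A nonzero stable polynomial in one variable has only real
roots.

For $\beta\in[0,1]$, put
\[
H(\beta):=\beta^\beta(1-\beta)^{1-\beta},\qquad
K(\beta):=\beta^\beta\exp(-\beta).
\]
Then $K(\beta)\leq H(\beta)\leq1$. For $a,b\geq0$, elementary calculus gives
\begin{equation}\label{amgm}
\inf_{s>0}\frac{a+bs}{s^\beta}=\frac{a^{1-\beta}b^\beta}{H(\beta)},
\qquad
\inf_{s>0}\frac{\exp(bs)}{s^\beta}=\frac{b^\beta}{K(\beta)}.
\end{equation}

\begin{lemma}\label{lmmTwo}
Let $g(x,y)$ be a stable polynomial with nonnegative coefficients that is affine
in~$x$. Let $b$ and $c$ be the coefficients of the monomials $x$ and~$y$.
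Suppose that $C\geq0$ and $\beta\in[0,1]$ satisfy
$g(x,y)\geq Cx^{1-\beta}y^\beta$ for all $x,y>0$. Then
\[
b+sc\geq C\,K(\beta)\,s^\beta\quad\mbox{for every }s>0.
\]
If $g$ is also affine in $y$, then $K(\beta)$ can be replaced by $H(\beta)$.
\end{lemma}

\begin{proof}
By \eqref{amgm}, $b+sc\geq s^\beta b^{1-\beta}c^\beta/H(\beta)$. So it suffices
to prove
\begin{equation}\label{goal}
C\leq\frac{b^{1-\beta}c^\beta}{H(\beta)K(\beta)},
\end{equation}
with $H$ in place of $K$ in the affine case. Let $a$ and $d$ be the coefficients
of $1$ and~$xy$.

Suppose that $a=0$. Letting $\varepsilon\to0$ in
$g(\varepsilon x,\varepsilon y)/\varepsilon$, we get
$bx+cy\geq Cx^{1-\beta}y^\beta$. Hence $C\leq b^{1-\beta}c^\beta/H(\beta)$,
which implies both versions of \eqref{goal}.

Suppose that $a>0$, and write $g=g_0(y)+xg_1(y)$. If $\operatorname{Im}y>0$ and
$g_1(y)\neq0$, then the root $x=-g_0(y)/g_1(y)$ has a nonpositive imaginary
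part. Thus $\operatorname{Im}\big(g_0(y)\overline{g_1(y)}\big)\geq0$ in the
upper half-plane. At $y=\mathrm{i}\varepsilon$ this expression is
$(bc-ad)\varepsilon+O(\varepsilon^2)$, so $ad\leq bc$.

For a fixed $x>0$, the polynomial $g(x,\cdot)$ has only negative real roots.
Therefore
\[
g(x,y)=(a+bx)\prod_i(1+r_iy),\qquad r_i\geq0,\qquad
\sum_ir_i=\frac{c+dx}{a+bx}\leq\frac{c}{a}.
\]
It follows that $g(x,y)\leq(a+bx)\exp(cy/a)$ for $x,y>0$. In the affine case, we
even have $g(x,y)\leq(a+bx)(1+cy/a)$. Divide by $x^{1-\beta}y^\beta$ and
minimize the two factors separately by \eqref{amgm}. The first one gives
$a^\beta b^{1-\beta}/H(\beta)$. The second one gives $(c/a)^\beta/K(\beta)$, or
$(c/a)^\beta/H(\beta)$ in the affine case. This proves \eqref{goal}.
\end{proof}

For symmetric positive semidefinite $Q_1,\dots,Q_n\in\R^{n\times n}$, define
\[
f_Q(x,y):=\det\Big(D_x+\sum_{j=1}^ny_jQ_j\Big).
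\]
This polynomial is stable and affine in each $x_j$. Its coefficients are
nonnegative by the Cauchy--Binet formula. Denote by $c_J(Q)$ the coefficient of
$\prod_{j\notin J}x_j\prod_{j\in J}y_j$.

\begin{proposition}\label{propCap}
Let $t\geq0$ be a vector such that $c_J(Q)\leq(t^J)^2$ for every
$J\subseteq\{1,\dots,n\}$. Then
\[
C:=\inf_{x>0}\frac{f_Q(x,x)}{x_1\cdots x_n}\leq\exp\Big(2\sum_jt_j\Big).
\]
If each $Q_j$ has rank at most one, then $C\leq\prod_j(1+t_j)^2$.
\end{proposition}

\begin{proof}
First we remove the restriction $x=y$. The function
$\varphi(u,v):=\ln f_Q(\exp u,\exp v)$ is convex, being the logarithm of a sum
of exponentials. Hence
\[
h(w):=\inf_{u}\Big(\varphi(u,u+w)-\sum_ju_j\Big)
\]
is convex, and $h<\infty$ everywhere. Since $f_Q(x,x)\geq x_1\cdots x_n$, the
value $h(0)=\ln C$ is finite. So $h$ is finite everywhere and has a subgradient
$\beta$ at zero. The inequality $h(v-u)\geq h(0)+\beta^T(v-u)$ gives
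\begin{equation}\label{minorant}
f_Q(x,y)\geq C\prod_jx_j^{1-\beta_j}y_j^{\beta_j}
\quad\mbox{for all }x,y>0.
\end{equation}
Letting a single variable tend to zero, we see that $\beta\in[0,1]^n$.

Next, fix a vector $s>0$. Put $f_n:=f_Q$ and
\[
f_{k-1}:=\Big(\frac{\partial f_k}{\partial x_k}
+s_k\frac{\partial f_k}{\partial y_k}\Big)\Big|_{x_k=y_k=0},
\qquad k=n,\dots,1.
\]
Each $f_k$ is stable, has nonnegative coefficients, and is affine in
$x_1,\dots,x_k$. Apply Lemma~\ref{lmmTwo} to $f_k$ as a polynomial in $x_k,y_k$,
with the other variables fixed at positive values. Starting from
\eqref{minorant}, we obtain by downward induction
\[
f_k\geq C\prod_{j>k}K(\beta_j)s_j^{\beta_j}
\prod_{j\leq k}x_j^{1-\beta_j}y_j^{\beta_j}.
\]
On the other hand, $f_0=\sum_Js^Jc_J(Q)\leq\prod_j(1+s_jt_j^2)$. Compare the two
bounds on $f_0$ and minimize over~$s$. By \eqref{amgm},
\[
C\leq\prod_j\frac{t_j^{2\beta_j}}{H(\beta_j)K(\beta_j)}
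\leq\prod_j\bigg(\frac{t_j^{\beta_j}}{K(\beta_j)}\bigg)^2
\leq\prod_j\exp(2t_j).
\]
If each $Q_j$ has rank at most one, then all the polynomials $f_k$ are
multiaffine, so $H$ can replace $K$ throughout. By \eqref{amgm},
$t_j^{\beta_j}/H(\beta_j)\leq1+t_j$, which proves the second claim.
\end{proof}

\subsection{Real matrix}

Let $M$ have columns $m_1,\dots,m_n$, and put $Q_j:=m_jm_j^T$. The Cauchy--Binet
formula reads
\[
f_Q(x,y)=\det(D_x+MD_yM^T)
=\sum_{|I|=|J|}(\det M_{I,J})^2\prod_{i\notin I}x_i\prod_{j\in J}y_j.
\]
In particular,
\begin{equation}\label{dict}
c_J(Q)=(\det M_{J,J})^2,\qquad
\frac{f_Q(x,x)}{x_1\cdots x_n}=\Phi(M_D)\ \mbox{ for }D=D_x^{1/2}.
\end{equation}

\begin{theorem}\label{thmReal}
Let $M\in\R^{n\times n}$ and let $t\geq0$ be a vector such that
$|\det M_{J,J}|\leq t^J$ for every~$J$. Then
\[
\inf_D\Phi(M_D)\leq\prod_{j=1}^n(1+t_j)^2.
\]
\end{theorem}

\begin{proof}
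By \eqref{dict}, this is the rank one case of Proposition~\ref{propCap}.
\end{proof}

\subsection{Interval matrix}

We say that a set $\cM$ of $n\times n$ matrices has \emph{independent columns}
if it consists of all matrices whose $j$th column lies in $\cM_j$, where
$\cM_1,\dots,\cM_n\subset\R^n$ are nonempty compact sets. Interval matrices have
this property, and it is preserved under multiplication by a fixed matrix from
the left.

\begin{theorem}\label{thmInt}
Let $\cM$ have independent columns, and let $t\geq0$ be a vector such that
$|\det M_{J,J}|\leq t^J$ for every $M\in\cM$ and every~$J$. Then
\[
\inf_D\max_{M\in\cM}\Phi(M_D)\leq\exp\Big(2\sum_{j=1}^nt_j\Big).
\]
\end{theorem}

\begin{proof}
Let $\mathcal{Q}$ be the product over $j$ of the compact convex sets
$\operatorname{conv}\{mm^T;\ m\in\cM_j\}$. Each $Q\in\mathcal{Q}$ has the form
$Q_j=\E\,m_jm_j^T$, where $m_1,\dots,m_n$ are the independent random columns of
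a matrix $M\in\cM$. The coefficient $c_J(Q)$ is linear in each $Q_j$ with
$j\in J$, and does not depend on the others. Hence \eqref{dict} gives
\[
c_J(Q)=\E(\det M_{J,J})^2\leq(t^J)^2.
\]
Consider the continuous function
\[
\Psi(u,Q):=\ln f_Q(\exp u,\exp u)-\sum_ju_j.
\]
It is convex in $u$. It is concave in $Q$, because $\ln\det$ is concave on
positive definite matrices. Since $\mathcal{Q}$ is compact, the minimax theorem
\cite{Sion} and Proposition~\ref{propCap} yield
\[
\inf_u\max_{Q\in\mathcal{Q}}\Psi(u,Q)
=\sup_{Q\in\mathcal{Q}}\inf_u\Psi(u,Q)\leq2\sum_jt_j.
\]
Restricting the maximum to $Q_j=m_jm_j^T$ and using \eqref{dict} completes the
proof.
\end{proof}

\begin{corollary}\label{corSing}
Under the assumptions of Theorem~\ref{thmInt}, let $\tau:=\sum_jt_j>0$. For each
$k\in\{1,\dots,n\}$ there is $D$, depending on $k$, such that every $M\in\cM$
satisfies
\[
\sigma_k(M_D)\leq\big(\sigma_1(M_D)\cdots\sigma_k(M_D)\big)^{1/k}
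<\frac{5\tau}{2k}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thmInt} to $\lambda\cM$, where $\lambda:=4k/(5\tau)$. Since
$\exp(8/5)<5$, there is $D$ such that $\Phi(\lambda M_D)<5^k$ for all
$M\in\cM$. Let $g$ be the geometric mean in the statement. Convexity of
$\ln(1+\exp(\cdot))$ gives
\[
(1+\lambda^2g^2)^k\leq\prod_{i\leq k}\big(1+\lambda^2\sigma_i(M_D)^2\big)
\leq\Phi(\lambda M_D)<5^k.
\]
Thus $g<2/\lambda$.
\end{proof}

\section{Matrices with a stability margin}

For $M\in\R^{n\times n}$, denote
\[
p_M(\theta):=\det(I_n+D_\theta M)=\det(I_n+MD_\theta)
=\sum_J\theta^J\det M_{J,J}.
\]
This polynomial is invariant under diagonal similarity. We call a vector
$t\in(0,1)^n$ \emph{admissible} for $M$ if $p_M(\theta)\geq0$ whenever
$|\theta_j|\leq1/t_j$ for all~$j$.

We need two lemmas. For equal $t_j$, the first claim of Lemma~\ref{lmmMargin} is
known \cite{Rump97}.

\begin{lemma}\label{lmmMargin}
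Let $t$ be admissible for $M$. Then $|\det M_{J,J}|\leq t^J$ for every $J$, and
\[
p_M(\theta)\,p_M(-\theta)\geq\prod_j(1-t_j^2)
\quad\mbox{for every }\theta\in[-1,1]^n.
\]
\end{lemma}

\begin{proof}
For $s\in\{\pm1\}^n$, put $\pi_s:=2^{-n}p_M(s_1/t_1,\dots,s_n/t_n)\geq0$. Since
$p_M$ is multiaffine, interpolation at these points gives
\[
p_M(\theta)=\sum_s\pi_s\prod_j(1+s_jt_j\theta_j).
\]
Taking $\theta=0$ shows that $\sum_s\pi_s=1$. Comparing coefficients, we get
$\det M_{J,J}=t^J\sum_s\pi_ss^J$, which proves the first claim. For
$\theta\in[-1,1]^n$ all factors $1\pm s_jt_j\theta_j$ are positive, and the
Cauchy--Schwarz inequality gives
\[
p_M(\theta)\,p_M(-\theta)\geq
\Big(\sum_s\pi_s\prod_j(1-t_j^2\theta_j^2)^{1/2}\Big)^2
\geq\prod_j(1-t_j^2).\qedhere
\]
\end{proof}

If $p_M(\theta)p_M(-\theta)$ is positive on $[-1,1]^n$, we define
\[
\gamma(M):=\frac{\Phi(M)}{\min_{\theta\in[-1,1]^n}p_M(\theta)\,p_M(-\theta)}.
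\]
The next lemma turns this ratio of determinants into a bound on norms, with no
loss depending on~$n$.

\begin{lemma}\label{lmmNorm}
Suppose that $\gamma(M)$ is defined. For every $\theta\in[-1,1]^n$ and
$y\in\R^n$,
\[
\|y\|^2+\|My\|^2\leq2\gamma(M)^2\,\|y+D_\theta My\|^2.
\]
\end{lemma}

\begin{proof}
Let $y\neq0$, and put
\[
W:=(I_n+M^TM)^{1/2},\quad
U:=(I_n+D_\theta M)W^{-1},\quad
V:=(I_n-D_\theta M)W^{-1}.
\]
For a unit vector $\xi$ and $\eta:=W^{-1}\xi$, we have
\[
\|U\xi\|^2+\|V\xi\|^2=2\|\eta\|^2+2\|D_\theta M\eta\|^2\leq2\|W\eta\|^2=2.
\]
Hence $\|U\xi\|\,\|V\xi\|\leq1$ and $\|V\xi\|\leq\sqrt2$. Extend
$\xi_1:=Wy/\|Wy\|$ to an orthonormal basis $\xi_1,\dots,\xi_n$. By Hadamard's
inequality,
\[
\frac1{\gamma(M)}\leq|\det U\det V|\leq\prod_i\|U\xi_i\|\,\|V\xi_i\|
\leq\sqrt2\,\|U\xi_1\|=\sqrt2\,\frac{\|y+D_\theta My\|}{\|Wy\|}.
\]
It remains to note that $\|Wy\|^2=\|y\|^2+\|My\|^2$.
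\end{proof}

\subsection{Strongly nonsingular matrix}

Interval systems are usually preconditioned by the inverse of the midpoint. The
margin alone bounds the conditioning of all the resulting matrices, in one
weighted Euclidean norm. Nothing is assumed about the signs or the magnitudes of
the entries of the midpoint.

\begin{proposition}\label{propInt}
Let $0<t<1$ and let $[A^c\pm t^{-1}A^\Delta]$ be strongly nonsingular. Then
there is $D$ such that for every $A\in[A^c\pm A^\Delta]$ the matrix
$T:=D^{-1}(A^c)^{-1}AD$ satisfies
\[
\|T\|\leq2\exp(tn),\qquad\|T^{-1}\|\leq\frac{2\exp(2tn)}{(1-t^2)^n}.
\]
\end{proposition}

\begin{proof}
The set $\cM:=\{(A^c)^{-1}B;\ |B|\leq A^\Delta\}$ has independent columns. For
$M=(A^c)^{-1}B\in\cM$, we have $p_M(\theta)=\det(A^c+BD_\theta)/\det A^c$. This
does not vanish for $\|\theta\|_\infty\leq1/t$, and $p_M(0)=1$. So $(t,\dots,t)$
is admissible for every $M\in\cM$.

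By Lemma~\ref{lmmMargin} and Theorem~\ref{thmInt}, there is $D$ such that
$\Phi(M_D)\leq\sqrt2\exp(2tn)$ for all $M\in\cM$. Now $T=I_n+M_D$ for some
$M\in\cM$. The first bound follows from
$\|T\|^2\leq2(1+\|M_D\|^2)\leq2\Phi(M_D)$. Lemma~\ref{lmmNorm} with
$D_\theta=I_n$ gives $\|T^{-1}\|\leq\sqrt2\,\gamma(M_D)$, and
Lemma~\ref{lmmMargin} gives $\gamma(M_D)\leq\Phi(M_D)/(1-t^2)^n$.
\end{proof}

\subsection{$P$-matrix}

Let $A$ be a $P$-matrix and $M$ its Cayley transform \eqref{cayley}. The Cayley
transform of $A_D$ is then $M_D$. For $\theta\in[-1,1]^n$, let $J$ be a random
set that contains each $j$ independently with probability $(1+\theta_j)/2$.
Expanding the determinant by rows, we get
\begin{equation}\label{expect}
p_M(\theta)=\frac{\det\big((I_n+D_\theta)A+I_n-D_\theta\big)}{\det(A+I_n)}
=\frac{2^n\,\E\det A_{J,J}}{\det(A+I_n)}>0.
\end{equation}
So $\gamma(M)$ is defined.

\begin{lemma}\label{lmmKappa}
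We have $1+4\kappa(A)\leq2\gamma(M)^2$.
\end{lemma}

\begin{proof}
Given $z\in\R^n$, put $y:=Az+z$ and $v:=My=Az-z$. Then
\begin{equation}\label{prod}
4z_i(Az)_i=y_i^2-v_i^2.
\end{equation}
Choose $\theta_i\in[-1,1]$ minimizing $|y_i+\theta_iv_i|$. The minimum is
$(|y_i|-|v_i|)^+$, and its square is at most $(y_i^2-v_i^2)^+$. By
Lemma~\ref{lmmNorm},
\[
\sum_i(v_i^2-y_i^2)^+\leq\|v\|^2\leq2\gamma(M)^2\sum_i(y_i^2-v_i^2)^+.
\]
Moreover, $2\gamma(M)^2\geq1$ by Lemma~\ref{lmmNorm} with $\theta=0$. The
statement follows from \eqref{prod}.
\end{proof}

\begin{theorem}\label{thmHandicap}
Let $A$ be a $P$-matrix and let $t$ be admissible for its Cayley transform. Then
\[
1+4\kappa^*(A)\leq2\prod_{j=1}^n\Big(\frac{1+t_j}{1-t_j}\Big)^2.
\]
In particular, $1+4\kappa^*(A)\leq2R^{2n}$, where $R=(1+\mu(A))/(1-\mu(A))$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lmmMargin} and Theorem~\ref{thmReal},
\begin{equation}\label{gammaBound}
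\inf_D\gamma(M_D)\leq\prod_j\frac{(1+t_j)^2}{1-t_j^2}
=\prod_j\frac{1+t_j}{1-t_j}.
\end{equation}
Now apply Lemma~\ref{lmmKappa} to $A_D$. For the last claim, note that every
$t\in(\mu(A),1)^n$ is admissible, and let each $t_j$ tend to $\mu(A)$.
\end{proof}

The margin also limits the number of directions in which the scaled problem
fails to be monotone.

\begin{corollary}
Let $A$ be a $P$-matrix with $\mu:=\mu(A)>0$. Then there is $D$ such that
$A_D+A_D^T$ has fewer than $\frac52\mu n$ nonpositive eigenvalues.
\end{corollary}

\begin{proof}
Let $k:=\lceil\frac52\mu n\rceil$. If $k>n$, there is nothing to prove.
Otherwise note that $(\mu,\dots,\mu)$ is admissible by continuity. By
Lemma~\ref{lmmMargin} and Corollary~\ref{corSing}, there is $D$ with
$\sigma_k(M_D)<1$. The congruence
\[
2(A_D+A_D^T)=(A_D+I_n)^T(I_n-M_D^TM_D)(A_D+I_n)
\]
shows that there are at most $k-1$ nonpositive eigenvalues.
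\end{proof}

For an interval matrix that is strongly a $P$-matrix, we get a strong bound on
the handicap directly in terms of the principal minors.

\begin{proposition}
Let $0<a\leq b$ and suppose that $a^{|J|}\leq\det A_{J,J}\leq b^{|J|}$ for every
$A\in\iA$ and every~$J$. Then there is $D$ such that
\[
1+4\kappa(A_D)\leq2\,(4b/a)^{2n}\quad\mbox{for every }A\in\iA.
\]
\end{proposition}

\begin{proof}
The handicap is invariant under positive multiples, so we may assume that $b=1$.
Let $A\in\iA$ have the Cayley transform $M$. The identity
\[
(A+I_n)^T(I_n+M^TM)(A+I_n)=2(I_n+A^TA)
\]
gives $\Phi(M)=2^n\Phi(A)/\det(A+I_n)^2$. Replacing $\theta$ by $-\theta$ in
\eqref{expect} replaces $J$ by its complement. So the Cauchy--Schwarz inequality
gives $p_M(\theta)p_M(-\theta)\geq4^na^n/\det(A+I_n)^2$. The same holds for
$A_D$, whence
\[
\gamma(M_D)\leq\Phi(A_D)/(2a)^n.
\]
Since $\exp(2)<8$, Theorem~\ref{thmInt} applied to $\iA$ provides $D$ such that
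$\Phi(A_D)\leq8^n$ for all $A\in\iA$. Lemma~\ref{lmmKappa} completes the proof.
\end{proof}

\subsection{Solving the problem}

We use two results on a rational LCP of size $L$ with a $P$-matrix $A$. Neither
requires the handicap to be known in advance.
\begin{itemize}
\item
By \cite[Theorems~1.2 and~1.5]{NV}, $\kappa(A)\leq2^{O(L)}$, and the LCP can be
solved in time $\mathrm{poly}(L)\,(1+\kappa^*(A))$.
\item
By \cite[Theorem~1.2]{MVV}, the LCP can be solved by
\[
O\big(n^{9/8}\sqrt{1+\kappa(A)}\,(L+\log(2+\kappa(A)))\big)
\]
linear systems and $O(\log(2+\kappa(A)))$ linear programs.
\end{itemize}
To use the second one, we have to find the scaling. As usual for capacities
\cite{AO,SV}, this is a convex optimization problem.

\begin{lemma}\label{lmmCompute}
Given a rational matrix $M$, one can find in polynomial time a rational $D$ such
that $\Phi(M_D)\leq4\inf_{D'}\Phi(M_{D'})$.
\end{lemma}

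\begin{proof}
If $D$ has diagonal entries $\exp(u_j/2)$, then $\Phi(M_D)$ equals
\[
F(u):=\sum_{|I|=|J|}(\det M_{I,J})^2
\exp\Big(\sum_{j\in J}u_j-\sum_{i\in I}u_i\Big).
\]
Let $C:=\inf F\geq1$. We show that $F\leq3C$ at some point of a box of
polynomial width. Take $u$ with $F(u)\leq\min(F(0),2C)$. Since
$m_{ij}^2\exp(u_j-u_i)\leq F(0)$, there is $G>0$, polynomial in the input size,
such that $m_{ij}=0$ whenever $u_j-u_i>G$.

Sort the entries of $u$, and call a gap between consecutive entries large if it
exceeds~$G$. The exponent of the term $(I,J)$ is a linear combination of the
gaps. The coefficient of a gap is $|J\cap U|-|I\cap U|$, where $U$ is the set of
indices above it. For a large gap, $m_{ij}=0$ for $i\notin U$ and $j\in U$, so
this coefficient is nonpositive in every nonzero term.

Replace each large gap by $G':=n^2G+\ln F(0)$. The terms in which all large gaps
have zero coefficients do not change. Every other nonzero term now has exponent
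at most $n^2G-G'$, so these terms sum to at most~$1$. After a translation, we
get $u'\in[0,nG']^n$ with $F(u')\leq2C+1\leq3C$.

The function $\ln F$ is convex, its partial derivatives lie in $[-1,1]$, and on
this box it can be approximated in polynomial time by computing a determinant.
So the ellipsoid method \cite{GLS} minimizes it over the box within $0.1$ in
polynomial time. Rounding $D$ to rationals costs another $0.1$, and
$3\exp(0.2)<4$.
\end{proof}

\begin{theorem}\label{thmAlg}
Consider a rational LCP of size $L$ with a $P$-matrix $A$, and let
$R=(1+\mu(A))/(1-\mu(A))$. Without knowledge of $\mu(A)$, the problem can be
solved
\begin{enumerate}
\item[(1)] in time $\mathrm{poly}(L)\,R^{2n}$;
\item[(2)] by a polynomial time scaling followed by $\mathrm{poly}(L)\,R^n$
linear systems and $\mathrm{poly}(L)$ linear programs.
\end{enumerate}
In particular, the time is polynomial if $\mu(A)=O(\log n/n)$, and it is
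$2^{o(n)}\mathrm{poly}(L)$ if $\mu(A)=o(1)$.
\end{theorem}

\begin{proof}
(1) Combine Theorem~\ref{thmHandicap} with the algorithm of \cite{NV}.

(2) Apply Lemma~\ref{lmmCompute} to the Cayley transform $M$. The denominator of
$\gamma(M_D)$ does not depend on $D$, so $\gamma(M_D)\leq4R^n$ by
\eqref{gammaBound}. By Lemma~\ref{lmmKappa}, $1+4\kappa(A_D)\leq32R^{2n}$. The
scaled problem has size $\mathrm{poly}(L)$, so $\log(2+\kappa(A_D))$ is
polynomially bounded. Now use the algorithm of \cite{MVV}.

The last claim holds because $\ln R\leq3\mu(A)$ for $\mu(A)\leq1/2$.
\end{proof}

\begin{corollary}\label{corAve}
Let $0<t<1$, let $[A^c\pm t^{-1}A^\Delta]$ be strongly nonsingular, and let
$|B|\leq A^\Delta$. For rational data of size $L$, the equation $A^cx+B|x|=b$
can be solved in time $\mathrm{poly}(L)\big((1+t)/(1-t)\big)^{2n}$.
\end{corollary}

\begin{proof}
Put $M:=(A^c)^{-1}B$. As in Proposition~\ref{propInt}, $p_M(\theta)\neq0$ for
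$\|\theta\|_\infty\leq1/t$. The substitution $x=z-w$, $|x|=z+w$ gives an LCP
with the matrix $A=(I_n-M)^{-1}(I_n+M)$. Its Cayley transform is $M$, so
$\mu(A)\leq t$ and Theorem~\ref{thmAlg} applies.
\end{proof}

By Rohn \cite{Rohn}, the convex hull of the solution set of an interval linear
system with a strongly nonsingular matrix is spanned by the solutions of $2^n$
such equations, with $B=-D_sA^\Delta$ and $s\in\{\pm1\}^n$.
Corollary~\ref{corAve} bounds the cost of computing each of these points.

\section{Examples}

Both examples use the skew-symmetric matrix $S\in\R^{n\times n}$ with entries
$s_{ij}=\operatorname{sgn}(j-i)$, which is familiar from Rump's work
\cite{Rump97}. Its principal submatrices have the same form. Their determinants
are $1$ for even orders and $0$ for odd orders. Hence
\begin{equation}\label{skew}
p_{tS}(\theta)=\frac12\prod_j(1+t\theta_j)+\frac12\prod_j(1-t\theta_j).
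\end{equation}

\begin{example}
Let $t>0$ and $M=tS$, so that $|\det M_{J,J}|\leq t^{|J|}$. The eigenvalues
$\lambda_j$ of $M$ are purely imaginary. By Weyl's inequalities between
eigenvalues and singular values \cite{HJ}, every $D$ satisfies
\[
\Phi(M_D)\geq\prod_j(1+|\lambda_j|^2)=\det(I_n+tS)^2\geq\tfrac14(1+t)^{2n}.
\]
Thus \eqref{main} is sharp up to a factor of $4$ for all $n$ and $t$. Taking $t$
small and $n$ large, we also see that the constant $2$ in Theorem~\ref{thmInt}
is optimal.

The eigenvalues are $\mathrm{i}t\cot\frac{(2j-1)\pi}{2n}$, $j=1,\dots,n$. So,
under any scaling, the geometric mean of the $k$ largest singular values is at
least $t\cot\frac{k\pi}{2n}$. For $k=o(n)$, this is asymptotically
$\frac2\pi\cdot\frac{tn}k$, while Corollary~\ref{corSing} gives the upper bound
$\frac52\cdot\frac{tn}k$.
\end{example}

\begin{example}\label{exHandicap}
Let $0<t<1$, $R=(1+t)/(1-t)$, $n=2m+1\geq3$ and
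\[
A=(I_n-tS)^{-1}(I_n+tS).
\]
By \eqref{skew}, $A$ is a $P$-matrix with $\mu(A)=t$. We claim that
\begin{equation}\label{lower}
1+4\kappa^*(A)\geq\frac{t^2}{1+t^2}\,R^{n-2}.
\end{equation}
Define $y\in\R^n$ by
\[
y_1=1/t,\quad y_i=R^{i-1}\ \ (2\leq i\leq m),\quad y_{m+1}=0,\quad
y_{n+1-i}=-R^{i-1}\ \ (1\leq i\leq m).
\]
The vector $v:=tSy$ satisfies $v_1=-t$ and $v_{i+1}+ty_{i+1}=v_i-ty_i$. By
induction, $v_{m+1}=-(1+t)R^{m-1}$ and $v_i=-|y_i|$ for $i\notin\{1,m+1\}$. So
only two of the numbers $y_i^2-v_i^2$ are nonzero, namely
\[
y_1^2-v_1^2=t^{-2}-t^2,\qquad y_{m+1}^2-v_{m+1}^2=-(1+t)^2R^{2m-2}.
\]
The matrix $S$ commutes with the map $(y_1,\dots,y_n)\mapsto(y_2,\dots,y_n,-y_1)$.
Applying this map repeatedly shifts the two nonzero values cyclically through
all positions.

Let $D$ have diagonal entries $d_i$. For each of the $n$ shifts of $y$, insert
the vector $D^{-1}(A+I_n)^{-1}y$ into the definition of $\kappa(A_D)$. By
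\eqref{prod}, the $i$th product is $(y_i^2-v_i^2)/(4d_i^2)$. Adding the $n$
inequalities and cancelling $\sum_id_i^{-2}/4$, we obtain
\[
(1+t)^2R^{2m-2}\leq(1+4\kappa(A_D))\,(t^{-2}-t^2),
\]
which gives \eqref{lower}.

For instance, $n=101$ and $t=0.1$ give $1+4\kappa^*(A)>4\cdot10^6$, although the
stability margin is~$10$. If $tn/\log n\to\infty$, then the right-hand side of
\eqref{lower} is superpolynomial. Together with Theorem~\ref{thmHandicap}, this
shows that $\mu=O(\log n/n)$ is exactly the range in which the margin guarantees
an optimized handicap polynomial in~$n$.
\end{example}

\section{Conclusion}

We proved that bounds on the principal minors extend to all minors after a
diagonal similarity, with a sharp exponential rate. For interval matrices, the
similarity can be chosen common to all realizations. As a result, the stability
margin of the $P$-property bounds the optimized handicap, and hence the cost of
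solving the LCP.

Two questions remain open. For a fixed $\mu$, the worst optimized handicap grows
at an exponential rate between $R^n$ and $R^{2n}$, and we do not know the exact
one. More importantly, we do not know whether problems with a fixed $\mu<1$ can
be solved in subexponential time. By Example~\ref{exHandicap}, this cannot
follow from a running time bound that is a fixed power of the optimized
handicap.

\end{document}
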